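# The Price of Sampling-Free Collaborative Metric Learning: An Exact Scaling Law for the Square Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-Free Collaborative Metric Learning (SFCML) avoids negative sampling by replacing the hinge loss of Collaborative Metric Learning (CML) with a square loss. We determine how much model capacity this replacement costs in the worst case. Consider datasets that a well-spread spherical embedding ranks with cosine margin $\gamma$. Their optimal hinge risk decays exponentially in the embedding dimension $d$. We prove that their worst-case optimal square risk is $d^{-\omega+o(1)}$, where $\omega=\frac4\pi\arctan\sqrt\gamma$. For small $\gamma$, square risk $\varepsilon$ requires dimension $\exp\big((\frac\pi2+o(1))\gamma^{-1/2}\operatorname{arccosh}\varepsilon^{-1/2}\big)$, and this dimension suffices. The gap also affects the ranking. On some of these datasets, every global minimizer of SFCML ranks almost at chance up to dimension $\exp(\Omega(\gamma^{-1/2}))$, while CML with one sampled negative per positive ranks almost perfectly in dimension $\tilde O(\gamma^{-2})$. Finally, a one-sided variant of the square loss removes the exponential cost and remains sampling-free.

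## 1 Introduction

Recommendation systems are usually trained on implicit feedback, such as clicks and purchases. Collaborative Metric Learning (CML) [1] embeds users and items in one Euclidean space and uses a hinge loss to place each user's observed items closer than the unobserved ones. Its objective contains one term for every user, observed item and unobserved item, so implementations sample the unobserved items.

Bao, Xu, Yang, Cao and Huang [2] bound the bias of this sampling by a total variation term, and propose Sampling-Free CML (SFCML) to remove it. SFCML places the embeddings on a sphere and replaces the hinge by a square. The objective becomes a Laplacian quadratic form, which can be evaluated in linear time per user. On the two benchmarks where they could run the full hinge objective, the two losses perform similarly.

The losses nevertheless demand different things. The hinge asks each score gap to be at least the margin, whereas the square asks it to equal the margin. An item that a user likes very much is therefore penalized. With free embeddings, a large enough model can level these scores out. This leads to the following question:

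> ***How much larger must the model be when the hinge loss is replaced by the square loss?***

We answer it for datasets that a well-spread embedding ranks with margin $\gamma$. The spread condition comes from the embedding assumption of [2]. The main difficulty is the lower bound. It must hold against all embeddings, chosen after seeing the data, and the weights of the comparisons cannot be chosen freely: SFCML weights each user's observed items uniformly, and likewise the unobserved ones.

The main contributions are as follows:

- For every convex loss, we identify the worst-case risk at a given embedding radius with the value of an extremal problem for polynomials in one variable (Theorem 1).
- For the square loss, we find the exact exponents in the radius and in the dimension, and the exact limiting risk curve as $\gamma\to0$ (Theorem 2 and Corollary 1).
- We show that capacity $\exp(\Theta(\gamma^{-1/2}))$ is necessary and sufficient for the minimizers of SFCML to rank well. Below it, they can reduce to a popularity ranking on data that sampling-based CML fits easily (Theorem 3).
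- We show that a one-sided square loss needs only dimension $O(\gamma^{-2}/\varepsilon)$ (Proposition 1).

Section 2 reviews related work and Section 3 fixes the setting. Section 4 presents the capacity bounds, and Section 5 treats the minimizers and the one-sided loss. Section 6 concludes. The main proofs are in the appendices.

## 2 Prior Art

### 2.1 Learning without negative sampling

Square losses have long been used to train on all unobserved items, in both pointwise [3] and pairwise [4] form. Yu et al. [5] combine a general loss on observed entries with a square loss on the rest, and our one-sided loss is a pairwise relative of theirs. Ohsaka and Togashi [6] observe experimentally that low-dimensional square-loss factorizations favor popular items.

### 2.2 Surrogate losses and embedding capacity

**Square versus hinge.** The pairwise square loss is consistent for the area under the ROC curve (AUC) when the scores are unrestricted [7]. Yuan et al. [8] point out that it is harmed by easy examples. Ben-David et al. [9] compare convex surrogates for linear predictors and find the hinge essentially optimal. Daniely et al. [10] prove lower bounds for general feature maps under label noise. In [9] and [10] the features are fixed before the labels are seen. In CML both sides of the embedding are learned.

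**Dimension and margin.** Bangachev et al. [11] determine dimensions that suffice to retain a near-optimal retrieval margin. Kamath et al. [12] define loss-dependent notions of dimension and margin complexity, and relate them by random projection. Our Lemma 1 is a version of that standard compression.

**Approximate rank.** The closest lower bounds concern entrywise approximation. Set disjointness on $n$ elements has margin $\Omega(1/n)$ and approximate rank $2^{\Omega(\sqrt n)}$ [13], [14]. Jayaram et al. [15] prove related bounds for single-vector retrieval embeddings. These results already show a square root in the exponent, up to unspecified constants. They do not address the weighting used by SFCML or the ranking produced by its minimizers. We obtain the exact exponent for every margin under that weighting, and we also analyze the minimizers.

Two ideas in our proofs are borrowed. Averaging a matrix of small trace norm into a univariate polynomial is due to Razborov [13]. Studying polynomials with controlled coefficients through bounded analytic functions follows [16], [17].

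## 3 Preliminary

### 3.1 Task Definition

A dataset has $M$ users and $N$ items. User $i$ has $n_i^+$ observed (positive) items, with $1\le n_i^+\le N/2$, and $n_i^-=N-n_i^+$ unobserved (negative) items.

Draw a user $i$ uniformly. Then draw a positive $j$ and a negative $k$ of that user, uniformly and independently. For a score matrix $f\in\mathbb R^{M\times N}$ and a convex loss $\ell:\mathbb R\to[0,\infty)$, put
$$\Delta_f=f_{ij}-f_{ik},\qquad \mathcal R_\ell(f)=\mathbb E\,\ell(\Delta_f),\qquad \mathrm{AUC}(f)=\Pr[\Delta_f>0]+\tfrac12\Pr[\Delta_f=0].$$
We mainly use $\ell_{\rm hinge}(z)=(1-z)_+$ and $\ell_{\rm sq}(z)=(1-z)^2$. Both risks bound $1-\mathrm{AUC}$ from above, and both equal $1$ for constant scores.

We write $\mathbb E_+$, $\mathbb E_-$ and $\mathbb E_0$ for averages over the pair $(i,j)$, over the pair $(i,k)$, and over a uniform entry of the matrix, respectively. Logarithms are natural.

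### 3.2 The Hypothesis Space

Let
$$\mathcal F(B,d)=\{f:\ f_{ij}=B\langle a_i,b_j\rangle,\ \ a_i,b_j\text{ unit vectors in }\mathbb R^d\}.$$
The value $\infty$ for $B$ or $d$ denotes the union over that parameter. In [2] the embeddings have squared norm $R$ and the safe margin is $\lambda$. With $B=2R/\lambda$, the SFCML objective is exactly $\lambda^2\mathcal R_{\rm sq}$ on $\mathcal F(B,d)$. We place the hinge model on the same sphere, so that only the loss differs.

## 4 Capacity Bounds for the CML Framework

### 4.1 Basic Assumption on the Data

**Definition 1 (Separable dataset).** Let $0<\gamma<1$ and $\eta>0$. A dataset is *$(\gamma,\eta)$-separable* if there are unit vectors $a_i,b_j$, of any dimension, such that the matrix $Z_{ij}=\langle a_i,b_j\rangle$ satisfies

- **(a) Margin:** $\mathcal R_{\rm hinge}(Z/\gamma)\le\eta$;
- **(b) Spread:** $\big\|\frac1N\sum_j b_jb_j^\top\big\|_{\rm op}\le\eta$.

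**Remark 1.** Assumption 1 of [2] requires the item embedding matrix to have bounded condition number and dimension at least of order $\sqrt N$. Such an embedding satisfies (b) with $\eta=O(N^{-1/2})$.

**Definition 2 (Worst-case risk).**
$$\mathcal W_\ell(\gamma,B,d)=\lim_{\eta\downarrow0}\ \sup_{(\gamma,\eta)\text{-separable datasets}}\ \inf_{f\in\mathcal F(B,d)}\mathcal R_\ell(f).$$
The limit exists because the supremum is monotone in $\eta$.

### 4.2 An Exact Formula for Convex Losses

For a real polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. Define
$$\mathcal P_B=\{p:\ p(0)=0,\ \|p\|_1\le B\},\qquad V_\ell(\gamma,B)=\inf_{p\in\mathcal P_B}\ \max_{\gamma\le z\le1}\ell(p(z)).$$

**Theorem 1 (Reduction to one variable).** *For every convex loss $\ell$ and every $0<B<\infty$,*
$$\mathcal W_\ell(\gamma,B,\infty)=V_\ell(\gamma,B).$$

The proof is in Appendix B.2. Informally, the negatives have cosine near $0$, while the positives can lie anywhere in $[\gamma,1]$. On the hardest datasets, no embedding does better than applying a polynomial to the cosine.

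If $\ell$ is nonincreasing, then $p(z)=Bz$ is optimal, because $p(\gamma)\le\gamma B$ on $\mathcal P_B$. Hence $V_\ell=\ell(\gamma B)$, and the hinge risk vanishes at $B=1/\gamma$. The square loss instead needs a polynomial that rises to $1$ at $\gamma$ and then stays flat.

### 4.3 The Scaling Law of SFCML

Put
$$\omega=\omega(\gamma)=\frac4\pi\arctan\sqrt\gamma\in(0,1),\qquad \sigma=\frac{\omega}{1-\omega}.$$
The number $\omega$ is the harmonic measure of the unit circle, seen from $0$, in the unit disc slit along $[\gamma,1)$.

**Theorem 2 (Capacity bounds).** *Let $0<B\le\infty$ and $2\le d\le\infty$.*

*(a) We have*
$$\mathcal W_{\rm sq}(\gamma,B,d)\ \ge\ \operatorname{sech}^2\Big(\min\big\{\sigma\log(2B+3),\ \omega\log(10\sqrt d)\big\}\Big).$$

*(b) Let $t>1$ and $\delta_t=\operatorname{sech}(\omega(t-1))$. If $B\ge\sqrt{2t}\,e^t\delta_t$, then*
$$\mathcal W_{\rm sq}(\gamma,B,d)\le\delta_t^2\Big(1+\frac{8te^{2t}}{d-1}\Big).$$

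*(c) If $B\ge4/\gamma$, then*
$$\mathcal W_{\rm hinge}(\gamma,B,d)\le\frac{12}\gamma\, e^{-\gamma^2(d-1)/128}.$$

The proof is in Appendix B.3. Parts (a) and (b) match in the following senses.

**Corollary 1 (Exact exponents and limiting curve).**

*(i) There is an absolute constant $C$ such that, for all $\gamma$ and all $d\ge2$,*
$$(100d)^{-\omega}\le\mathcal W_{\rm sq}(\gamma,\infty,d)\le C\Big(\frac{\log d}{d}\Big)^{\omega}.$$

*(ii) For fixed $\gamma$, $\mathcal W_{\rm sq}(\gamma,B,\infty)=B^{-2\sigma+o(1)}$ as $B\to\infty$.*

*(iii) If $\gamma\to0$ and $\sqrt\gamma\,\log\min\{B,\sqrt d\}\to s\in(0,\infty)$, then*
$$\mathcal W_{\rm sq}(\gamma,B,d)\to\operatorname{sech}^2(4s/\pi).$$

*Proof.* We use $e^{-x}\le\operatorname{sech}x\le2e^{-x}$ for $x\ge0$, and $\omega\sim\sigma\sim\frac4\pi\sqrt\gamma$ as $\gamma\to0$. All three lower bounds follow from Theorem 2(a). For the upper bounds, apply Theorem 2(b) with the following choices.

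For (i), take $e^{2t}=d/\log d$ if $d\ge24$, and use $\mathcal W_{\rm sq}\le1$ otherwise. For (ii), define $t$ by $2e\sqrt{2t}\,e^{(1-\omega)t}=B$. For (iii), take $t=(1-\tau)\log\min\{B,\sqrt d\}$ with $\tau\in(0,1)$ fixed, pass to the limit, and let $\tau\downarrow0$. ∎

By (iii), the dimension needed for a fixed square risk $\varepsilon\in(0,1)$ satisfies
$$\log d=\Big(\frac\pi2+o(1)\Big)\frac{\operatorname{arccosh}\varepsilon^{-1/2}}{\sqrt\gamma}.$$
For hinge risk $\varepsilon$, dimension $O(\gamma^{-2}\log\frac{2}{\gamma\varepsilon})$ suffices.

The exponential cost in the radius is shared by all convex losses that grow on both sides, including polynomial losses of higher degree.

**Corollary 2 (Other losses).** *Suppose that $\{\ell\le\varepsilon\}=[z_-,z_+]$ with $0<z_-<z_+<\infty$. As $\gamma\to0$, the infimum of those $B$ with $\mathcal W_\ell(\gamma,B,\infty)\le\varepsilon$ satisfies*
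$$\log B=\Big(\frac\pi4+o(1)\Big)\gamma^{-1/2}\operatorname{arccosh}\frac{z_++z_-}{z_+-z_-}.$$

*Proof.* The intervals $\{\ell\le\varepsilon'\}$ shrink to $[z_-,z_+]$ as $\varepsilon'\downarrow\varepsilon$. Dividing $p$ by the midpoint shows that $V_\ell(\gamma,B)\le\varepsilon$ if and only if
$$V_{\rm sq}\Big(\gamma,\frac{2B}{z_++z_-}\Big)\le\Big(\frac{z_+-z_-}{z_++z_-}\Big)^2.$$
Now use Theorem 1, Corollary 1(iii) with $d=\infty$, and the monotonicity of $V_{\rm sq}$ in $B$. ∎

### 4.4 Summary and Discussion

**Remark 2 (The sphere is not the cause).** The lower bound in $d$ uses only that $\operatorname{rank}f\le d$. It therefore applies to unconstrained matrix factorization with the same objective. It also applies to squared-distance scores on the ball, with $d+1$ in place of $d$.

**Remark 3 (The spread condition is needed).** Without condition (b), the square loss can do even worse. Let $n$ be odd and large, index users and items by $\{\pm1\}^n$, and call $(x,y)$ positive if $\langle x,y\rangle>0$. The hinge risk is zero at $\gamma=2/n$.

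Each user has $N/2$ positives, so $\mathcal R_{\rm sq}(f)$ is at least twice the mean row variance of $f-Y$, where $Y$ is the $0/1$ interaction matrix. By the Eckart–Young theorem, this is at least half the Fourier weight of the majority function outside its $d$ largest coefficients. The levels between $n/3$ and $2n/3$ carry weight $\Omega(n^{-1/2})$ [18, Sec. 5.3], and each has at least $2^{0.9n}$ equal coefficients. So the square risk is $\Omega(n^{-1/2})$ at $d=\lfloor2^{n/2}\rfloor$, where the upper bound of Corollary 1(i) is $e^{-\Omega(\sqrt n)}$.

## 5 Ranking with Sampling-Free Losses

### 5.1 The Minimizers of SFCML

A large square risk need not imply a poor ranking. We now show that the minimizers themselves can fail.

For comparison, *one-negative CML* draws one uniform negative for each positive pair, independently and once only. It then minimizes the average hinge loss over these triples. The per-user total variation term of [2] for this scheme is $1-1/n_i^-$, which is almost the largest possible value.

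**Theorem 3 (Ranking separation).** *For every $\varepsilon\in(0,\frac12)$ there are constants $c,C,\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$. For every $\eta>0$, some $(\gamma,\eta)$-separable dataset has both of these properties.*

*(a) For all $B\ge1$ and $d\ge2$ with $\min\{B,d\}\le e^{c/\sqrt\gamma}$, every minimizer of $\mathcal R_{\rm sq}$ over $\mathcal F(B,d)$ has $\mathrm{AUC}\le\frac12+\varepsilon$.*

*(b) For $B=4/\gamma$ and $d=1+\lceil128\gamma^{-2}\log\frac{48}{\gamma\varepsilon}\rceil$, with probability at least $1-\varepsilon$, every minimizer of one-negative CML over $\mathcal F(B,d)$ has $\mathrm{AUC}\ge1-\varepsilon$.*

*Conversely, if $\min\{B,d\}\ge e^{C/\sqrt\gamma}$ and $\eta$ is small enough, then on every $(\gamma,\eta)$-separable dataset every minimizer of $\mathcal R_{\rm sq}$ over $\mathcal F(B,d)$ has $\mathrm{AUC}\ge1-\varepsilon$.*

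The proof is in Appendix B.4. One dataset serves all the hyperparameters in (a), so tuning them does not help. The proof also identifies the minimizers. Up to user-dependent constants and a small relative error, their scores are proportional to item popularity.

### 5.2 Modifying the Pairwise Loss

Let $\bar f$ be $f$ with each user's mean score on negatives subtracted from that user's row. Since $j$ and $k$ are independent given $i$,
$$\mathbb E\Delta_f^2=\mathbb E_+\bar f^2+\mathbb E_-\bar f^2,\qquad \mathcal R_{\rm sq}(f)=\mathbb E_+(1-\bar f)^2+\mathbb E_-\bar f^2.\tag{1}$$
In this form the objective is a single sum over items, so the loss on positives can be changed at no extra cost. Consider
$$\mathcal L(f)=\mathbb E_+(1-\bar f)_+^2+\mathbb E_-\bar f^2.$$
Given the scores, $\mathcal L$ and its gradient take $O(N)$ operations per user, as for SFCML.

**Proposition 1.** *For every $f$, $1-\mathrm{AUC}(f)\le\mathcal L(f)$. If $B\ge2/\gamma$ and $d\ge2$, then on every $(\gamma,\eta)$-separable dataset*
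$$\inf_{f\in\mathcal F(B,d)}\sqrt{\mathcal L(f)}\le\frac1\gamma\Big(\sqrt{5\eta}+\frac4{\sqrt{d-1}}\Big).$$

*Proof.* The variable $(1-\bar f_{ij})_++\bar f_{ik}$ has second moment $\mathcal L(f)$, and it is at least $1$ when $\Delta_f\le0$. This gives the first claim.

Now let $f=Z/\gamma$. Since $n_i^-\ge N/2$, we have $\mathbb E_-\bar f^2\le2\mathbb E_0f^2\le2\eta/\gamma^2$. By Jensen's inequality, $\mathbb E_+(1-\bar f)_+\le\eta$. Also $(1-\bar f)_+\le3/\gamma$. Hence $\mathcal L(f)\le5\eta/\gamma^2$.

By (1) and the triangle inequality, $\sqrt{\mathcal L(f')}\le\sqrt{\mathcal L(f)}+(\mathbb E\Delta_{f'-f}^2)^{1/2}$. Lemma 1 below provides $f'\in\mathcal F(B,d)$ with $\mathbb E\Delta_{f'-f}^2\le16/(\gamma^2(d-1))$. ∎

## 6 Conclusion

The square loss that makes SFCML efficient turns an exponential decay of the worst-case risk into a power law with exponent $\frac4\pi\arctan\sqrt\gamma$. The resulting ranking error can far exceed the error caused by negative sampling, and a one-sided loss avoids it.

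These are worst-case statements about the training objective. The hard datasets are very large, and their hinge risk is arbitrarily small rather than zero. We make no claim about benchmark data. We leave open the logarithmic factor in Corollary 1(i), the best constants in Theorem 3, and the exact law without the spread condition.

## Appendix A: Preliminary Lemmas

**Lemma 1 (Compression).** *Let $f\in\mathcal F(B',\infty)$ with $B'<\infty$, and let $B\ge2B'$ and $2\le d<\infty$. There is a random $f'\in\mathcal F(B,d)$ such that, for each fixed triple, $\Delta_{f'}$ is the average of $d-1$ independent variables with values in $[-4B',4B']$ and mean $\Delta_f$.*

*Proof.* We may assume $B<\infty$. The real Grothendieck constant is less than $2$ [19]. In dual form, this says that there are random sign vectors $\xi\in\{\pm1\}^M$ and $\zeta\in\{\pm1\}^N$ with $f_{ij}=2B'\,\mathbb E[\xi_i\zeta_j]$. Take $d-1$ independent copies, put $\tau^2=2B'/B$, and set
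$$a_i'=\Big(\tfrac{\tau\xi_i^{(1)}}{\sqrt{d-1}},\dots,\tfrac{\tau\xi_i^{(d-1)}}{\sqrt{d-1}},\sqrt{1-\tau^2}\Big).$$
Define $b_j'$ from $\zeta$ in the same way. These are unit vectors, and the last coordinate cancels in $\Delta_{f'}$. ∎

Call a probability measure *rational* if it has finitely many atoms, all with rational locations and weights.

**Lemma 2 (A hard measure).** *If $v<V_\ell(\gamma,B)$, there is a rational probability measure $P$ on $[\gamma,1]$ with $\mathbb E_P\,\ell(p)\ge v$ for all $p\in\mathcal P_B$.*

*Proof.* The map $(P,p)\mapsto\mathbb E_P\,\ell(p)$ is affine and weakly continuous in $P$, on a compact convex set. It is convex and continuous in $p$, on a convex set. Sion's minimax theorem [20] therefore gives a measure $P$ with $\mathbb E_P\,\ell(p)\ge V_\ell(\gamma,B)$ for all $p\in\mathcal P_B$.

Round each $z$ up to the nearest multiple $z_m$ of $1/m$. For $p\in\mathcal P_B$,
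$$|p(z)-p(z_m)|\le B\sup_r|z^r-z_m^r|,$$
and the right side tends to $0$ for every $z\in[\gamma,1]$. The loss is Lipschitz on $[-B,B]$. By dominated convergence, rounding changes $\mathbb E_P\,\ell(p)$ by $o(1)$, uniformly in $p$. A small perturbation then makes the weights rational. ∎

**Lemma 3 (The slit disc).**

*(a) Let $Q$ be a real polynomial with $|Q|\le1$ on $[\gamma,1]$, $|Q|\le K$ on the unit disc $\mathbb D$, and $Q(0)\ge1$. Then $\operatorname{arccosh}Q(0)\le\omega\log(2K+1)$.*

*(b) For $t>1$ and $B_t=\sqrt{t/2}\,e^t\delta_t$, we have $V_{\rm sq}(\gamma,B_t)\le\delta_t^2$.*

*Proof.* Put
$$w^2=\frac{z-\gamma}{1-\gamma z},\qquad\varphi(w)=\frac2\pi\log\frac{1+w}{1-w}.$$
The function $\varphi$ is odd and maps $\mathbb D$ onto the strip $|\operatorname{Im}\varphi|<1$. On $\Omega=\mathbb D\setminus[\gamma,1)$, choose the root $w$ with $\operatorname{Im}w>0$. Then $u=\operatorname{Im}\varphi(w)$ is positive and harmonic on $\Omega$, and it tends to $1$ at every point of the unit circle other than $1$. At $z=0$ we have $w=\mathrm i\sqrt\gamma$, so $\varphi(w)=\mathrm i\omega$ and $u(0)=\omega$.

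(a) Let $G(x)=\log|x+\sqrt{x^2-1}|$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. It extends to a continuous subharmonic function on $\mathbb C$ that vanishes on $[-1,1]$. It satisfies $G(x)\le\log(2|x|+1)$, and equals $\operatorname{arccosh}x$ for real $x\ge1$.

Thus $G\circ Q-u\log(2K+1)$ is subharmonic and bounded above on $\Omega$. Its upper limit is at most $0$ at every boundary point, except possibly $1$. The extended maximum principle permits finitely many exceptional points [21, Thm. 3.6.9], so this function is at most $0$ at $z=0$.

(b) Put $r=1-1/t$, and define $w$ with $r\gamma$ in place of $\gamma$. The function $\cos(t\varphi(w))$ is even in $w$, so it defines a holomorphic function $F(z)$ on $\mathbb D$. It satisfies $|F|\le\cosh t$ on $\mathbb D$. On $[r\gamma,1)$ it is real and $|F|\le1$, so its Taylor coefficients are real.

Concavity of $\arctan$ gives $\omega(r\gamma)\ge r\omega(\gamma)$. Hence
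$$F(0)=\cosh\big(t\,\omega(r\gamma)\big)\ge1/\delta_t.$$
Let $p(z)=1-F(rz)/F(0)$. Then $p(0)=0$ and $|1-p|\le\delta_t$ on $[\gamma,1]$. By Cauchy–Schwarz and Parseval, the absolute values of its Taylor coefficients sum to at most
$$\delta_t\cosh t\,\sqrt{r^2/(1-r^2)}\le B_t.$$
Its Taylor polynomials lie in $\mathcal P_{B_t}$ and converge to it uniformly on $[\gamma,1]$. ∎

## Appendix B: Capacity Bounds and Their Proofs

### B.1 Construction of the Hard Datasets

Let $\|g\|_{\rm tr}$ be the sum of the singular values of $g\in\mathbb R^{M\times N}$, divided by $\sqrt{MN}$. We use three standard facts:

- $\|f\|_{\rm tr}\le B$ for $f\in\mathcal F(B,\infty)$.
- $\|g\|_{\rm tr}^2\le\operatorname{rank}(g)\,\mathbb E_0g^2$.
- $\|gT\|_{\rm tr}\le\|g\|_{\rm tr}\|T\|_{\rm op}$ for any $N\times N$ matrix $T$. In particular, subtracting row means does not increase $\|\cdot\|_{\rm tr}$. It does not increase the rank either.

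**Lemma 4 (Realization).** *Let $P$ be a rational probability measure on $[\gamma,1]$, and let $H=-H$ be a finite nonempty set of rationals in $[-1,1]$. Let $\beta\in[0,\frac12]$ be rational and let $\eta\in(0,\frac12]$. There is a $(\gamma,\eta)$-separable dataset, with a label $h_j\in H$ for each item and a type $\rho\in\operatorname{supp}P$ for each positive pair, such that:*

*(i) The labels are equidistributed over $H$. Every user has $n^+=\theta N$ positives, where $\theta\le\eta$ and $M+N\le\eta Mn^+$.*

*(ii) For every user, a uniform positive has type $\rho$ and label $h$ with probability $P(\rho)(1+\beta h)/|H|$.*

*(iii) For every matrix $g$ there is a real polynomial $p_g$ such that, for every type $\rho$,*
$$\|p_g\|_1\le(1+\beta)\|g\|_{\rm tr},\quad p_g(0)=\mathbb E_0[(1+\beta h)g],\quad\big|\mathbb E_+[g\mid\rho]-p_g(\rho)\big|\le\eta\|g\|_{\rm tr}.$$

*Here and below, $h$ inside an expectation is the label of the item.*

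*Proof.* **Step 1: the dataset.** Fix an integer $n\ge9/(\gamma\eta)^2$. For $x,y\in\{\pm1\}^n$, define
$$\mu(\rho,y,h\mid x)=P(\rho)\,\frac{1+\beta h}{|H|}\prod_{l=1}^n\frac{1+\rho x_ly_l}2.$$
For each $x$ this is a probability distribution with rational values. Let $D$ be a common denominator, and let $q>D$ be a prime. For each $(x,y,h)$, choose subsets $A_\rho(x,y,h)\subseteq\mathbb F_q$ of sizes $D\mu(\rho,y,h\mid x)$, disjoint for distinct $\rho$.

The users are the pairs $(x,u)\in\{\pm1\}^n\times\mathbb F_q^2$. The items are the triples $(y,h,v)\in\{\pm1\}^n\times H\times\mathbb F_q^2$. A pair is positive of type $\rho$ if
$$u_1v_1+u_2+v_2\in A_\rho(x,y,h).$$
For fixed $u$, each value of the left side is attained by exactly $q$ vectors $v$. Each user thus has $n^+=qD$ positives, and $(\rho,y,h)$ has law $\mu(\cdot\mid x)$ on them. This proves (ii). Since $M=2^nq^2$ and $N=|H|M$, (i) holds for large $q$.

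**Step 2: separability.** Take $a_i=x/\sqrt n$ and $b_j=y/\sqrt n$. Then $\frac1N\sum_jb_jb_j^\top=I/n$, which gives the spread condition and $\mathbb E_-Z^2\le2/n$. Given the type, $Z_{ij}$ has mean $\rho\ge\gamma$ and variance at most $1/n$. Therefore
$$\mathcal R_{\rm hinge}(Z/\gamma)\le\gamma^{-1}\,\mathbb E\big(|Z_{ij}-\rho|+|Z_{ik}|\big)\le\frac3{\gamma\sqrt n}\le\eta.$$

**Step 3: a spectral estimate.** For $c\in\mathbb F_q$, let $T_c$ be the $q^2\times q^2$ indicator matrix of the equation $u_1v_1+u_2+v_2=c$. Let $J$ be the all-ones matrix, and let $J'$ be the indicator matrix of $u_1=u_1'$. Counting intersections of lines gives $T_cT_c^\top=qI+J-J'$. All row and column sums of $T_c$ equal $q$, so
$$(T_c-J/q)(T_c-J/q)^\top=qI-J',\qquad\text{and hence}\qquad\|T_c-J/q\|_{\rm op}=\sqrt q.$$

Let $K_\rho$ be the density of $(i,j)$ given type $\rho$, relative to the uniform law on all entries. Its block indexed by $x$ and $(y,h)$ is
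$$\frac{N}{qDP(\rho)}\sum_{c\in A_\rho(x,y,h)}T_c.$$
Replacing every $T_c$ by $J/q$ gives the matrix with entries
$$\bar K_\rho=(1+\beta h)\prod_l(1+\rho x_ly_l).$$
The number of replacements does not depend on $q$, and each changes the matrix by $O(q^{3/2})$ in operator norm. Since $\sqrt{MN}\ge q^2$, for large $q$ we have $\|K_\rho-\bar K_\rho\|_{\rm op}\le\eta\sqrt{MN}$. Duality of the operator and trace norms then gives
$$\big|\mathbb E_+[g\mid\rho]-\mathbb E_0[\bar K_\rho g]\big|\le\eta\|g\|_{\rm tr}.$$

**Step 4: the polynomial.** Write $\chi_S(x)=\prod_{l\in S}x_l$, and define
$$p_g(\rho)=\mathbb E_0[\bar K_\rho g]=\sum_{S\subseteq[n]}\rho^{|S|}\,\mathbb E_0\big[\chi_S(x)\chi_S(y)(1+\beta h)g\big].$$
Its constant term is as claimed. The functions $\chi_S$ are orthonormal both on users and on items. So the absolute values of the expectations in this sum add up to at most $\|(1+\beta h)g\|_{\rm tr}\le(1+\beta)\|g\|_{\rm tr}$. ∎

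We record two consequences for these datasets. Let $g$ be $f$ with its row means subtracted. Then
$$\bar f_{ij}=g_{ij}+\theta\,\mathbb E[\Delta_f\mid i],\qquad \mathbb E_0g^2\le\mathbb E_0\bar f^2=\theta\,\mathbb E_+\bar f^2+(1-\theta)\,\mathbb E_-\bar f^2.\tag{2}$$
If $\beta=0$, then $p_g(0)=0$. Moreover, $\mathbb E[\Delta_f\mid i,j]=\bar f_{ij}$, and the user is independent of the type. Hence
$$\big|\mathbb E[\Delta_f\mid\rho]-p_g(\rho)\big|\le\eta\big(\|g\|_{\rm tr}+|\mathbb E\Delta_f|\big).\tag{3}$$

### B.2 Proof of Theorem 1

**Step 1: upper bound.** Fix $p=\sum_mp_mz^m\in\mathcal P_B$ and a $(\gamma,\eta)$-separable dataset. Let $f_{ij}=p(Z_{ij})$. As in [19], the vectors
$$\bigoplus_m\sqrt{|p_m|/B}\ a_i^{\otimes m},\qquad\bigoplus_m\operatorname{sgn}(p_m)\sqrt{|p_m|/B}\ b_j^{\otimes m}$$
have norm at most $1$ and inner product $f_{ij}/B$. Padding users and items in two different new coordinates makes them unit vectors. Thus $f\in\mathcal F(B,\infty)$.

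The spread condition and $n_i^-\ge N/2$ give $\mathbb E|Z_{ik}|\le\sqrt{2\eta}$. Put $z=\max\{Z_{ij},\gamma\}\in[\gamma,1]$. Then
$$0\le z-Z_{ij}\le(\gamma-Z_{ij}+Z_{ik})_++|Z_{ik}|,$$
and the right side has mean at most $\eta+\sqrt{2\eta}$. Both $p$ and $\ell$ are Lipschitz on bounded intervals, and $p(0)=0$. Therefore
$$\mathcal R_\ell(f)\le\mathbb E\,\ell(p(z))+O_{p,\ell}(\sqrt\eta)\le\max_{[\gamma,1]}\ell(p)+O_{p,\ell}(\sqrt\eta).$$
Let $\eta\to0$ and take the infimum over $p$.

**Step 2: lower bound.** Let $v<V_\ell(\gamma,B)$, and take $P$ from Lemma 2. Apply Lemma 4 with $H=\{0\}$ and $\beta=0$. For $f\in\mathcal F(B,\infty)$, the row-centered matrix $g$ has $\|g\|_{\rm tr}\le B$, so $p_g\in\mathcal P_B$. Let $L$ be the Lipschitz constant of $\ell$ on $[-2B,2B]$. Jensen's inequality and (3) give
$$\mathcal R_\ell(f)\ge\mathbb E_P\,\ell\big(\mathbb E[\Delta_f\mid\rho]\big)\ge v-3\eta BL.$$
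Let $\eta\to0$, and then let $v\uparrow V_\ell(\gamma,B)$. ∎

### B.3 Proof of Theorem 2

**Step 1: the lower bound in $B$.** Let $B<\infty$. By Theorem 1, $\mathcal W_{\rm sq}(\gamma,B,d)\ge V_{\rm sq}(\gamma,B)$. Let $p\in\mathcal P_B$ have $\delta=\max_{[\gamma,1]}|1-p|<1$. Note that $\delta>0$, since $p(0)=0$. Put $A=\operatorname{arccosh}(1/\delta)\ge\log(1/\delta)$. Lemma 3(a), with $Q=(1-p)/\delta$ and $K=(1+B)/\delta$, gives
$$A\le\omega\log\frac{2B+3}\delta\le\omega\big(\log(2B+3)+A\big).$$
Hence $A\le\sigma\log(2B+3)$, and so
$$V_{\rm sq}(\gamma,B)\ge\operatorname{sech}^2\big(\sigma\log(2B+3)\big).\tag{4}$$

**Step 2: the lower bound in $d$.** Let $d<\infty$. Put $\delta=\operatorname{sech}(\omega\log(10\sqrt d))$ and $B_0=\frac32\sqrt d\,\delta$.

We first claim that $V_{\rm sq}(\gamma,B_0)\ge\delta^2$. Otherwise some $p\in\mathcal P_{B_0}$ has $|1-p|\le\delta$ on $[\gamma,1]$. From $1-\delta\le p(1)\le B_0$ we get $1/\delta\le1+\frac32\sqrt d$. So $Q=(1-p)/\delta$ is bounded by $1+3\sqrt d$ on the disc. Lemma 3(a) then gives $\omega\log(10\sqrt d)\le\omega\log(3+6\sqrt d)$, which is false.

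Now let $0<v<\delta^2$, and take $P$ from Lemma 2 for $B_0$ and $v$. Apply Lemma 4 with $H=\{0\}$, $\beta=0$ and $\eta\le\delta^2/4$. Suppose that $f$ has rank at most $d$ and $\mathcal R_{\rm sq}(f)\le\delta^2$. Then $\mathbb E\Delta_f^2\le4$. By (1) and (2), its row-centered version $g$ satisfies
$$\mathbb E_0g^2\le4\eta+\delta^2\le2\delta^2,\qquad\text{so}\qquad\|g\|_{\rm tr}\le\sqrt{2d}\,\delta\le B_0.$$
Thus $p_g\in\mathcal P_{B_0}$. Jensen's inequality and (3) give
$$\sqrt{\mathcal R_{\rm sq}(f)}\ge\big\|1-\mathbb E[\Delta_f\mid\rho]\big\|_{L^2(P)}\ge\sqrt v-\eta(B_0+2).$$
The resulting lower bound is trivial when $\mathcal R_{\rm sq}(f)>\delta^2$, so it holds for every $f$ of rank at most $d$. Letting $\eta\to0$ and $v\uparrow\delta^2$ gives $\mathcal W_{\rm sq}\ge\delta^2$. Together with Step 1, this proves (a).

**Step 3: the upper bound for the square loss.** For (b) and (c) it suffices to treat finite $d$, since $\mathcal W_\ell$ is nonincreasing in $d$. By Theorem 1 and Lemma 3(b), every $(\gamma,\eta)$-separable dataset admits $f\in\mathcal F(B_t,\infty)$ with $\mathcal R_{\rm sq}(f)\le\delta_t^2+o(1)$, uniformly as $\eta\to0$. The hypothesis of (b) says that $B\ge2B_t$. By Lemma 1, some $f'\in\mathcal F(B,d)$ has
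$$\mathcal R_{\rm sq}(f')\le\mathcal R_{\rm sq}(f)+\frac{16B_t^2}{d-1}.$$
Since $16B_t^2=8te^{2t}\delta_t^2$, this proves (b).

**Step 4: the upper bound for the hinge loss.** Apply Lemma 1 to $f=2Z/\gamma$, with $B'=2/\gamma$. For each triple,
$$(1-\Delta_{f'})_+\le(2-\Delta_f)_++6B'\cdot\mathbf 1[\Delta_{f'}<\Delta_f-1].$$
By Hoeffding's inequality, the event in the indicator has probability at most $\exp(-(d-1)/(32B'^2))$. Hence some $f'\in\mathcal F(B,d)$ satisfies
$$\mathcal R_{\rm hinge}(f')\le2\eta+\frac{12}\gamma\,e^{-\gamma^2(d-1)/128}.\tag{5}$$
This proves (c). ∎

### B.4 Proof of Theorem 3

In Steps 1–4, all constants in $O(\cdot)$ are absolute.

**Step 1: the dataset.** Let $\beta=1/m$, where the integer $m\ge2$ will be chosen in Step 4. Let $H$ consist of $m$ equally spaced points from $-1$ to $1$. Put
$$\kappa=\beta^4,\qquad c=\kappa/2,\qquad\Lambda=e^{c/\sqrt\gamma}.$$
As $\gamma\to0$, $\sigma\log(12\Lambda+3)\to4c/\pi<\kappa$. By (4) and $\operatorname{sech}^2x\ge1-x^2$, we have $V_{\rm sq}(\gamma,6\Lambda)>1-\kappa^2$ for all small $\gamma$. Lemma 2 gives a rational $P$ with
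$$\mathbb E_P(1-p)^2\ge1-\kappa^2\qquad\text{for all }p\in\mathcal P_{6\Lambda}.\tag{6}$$
Decreasing $\eta$ only strengthens the statement, so assume $\eta\le\kappa/\Lambda$. Take the dataset of Lemma 4 for $P$, $H$, $\beta$ and $\eta$. By construction, the number of users who observed item $j$ is proportional to $1+\beta h_j$.

**Step 2: comparison with popularity.** Put $\alpha=\beta/2$ and $f^*_{ij}=\alpha h_j$. Then $f^*\in\mathcal F(B,d)$ whenever $B\ge1$ and $d\ge2$. Let $f$ be a minimizer as in (a), and let $e$ be $f-f^*$ with its row means subtracted. Put $A^2=\mathbb E\Delta_e^2$. Expanding $\mathcal R_{\rm sq}(f)\le\mathcal R_{\rm sq}(f^*)$ gives
$$A^2\le2\,\mathbb E\big[(1-\Delta_{f^*})\Delta_e\big].\tag{7}$$
Since $|\Delta_{f^*}|\le\beta$, Cauchy–Schwarz gives $A\le3$. By (1) and (2), $\mathbb E_0e^2\le A^2$ and $\mathbb E_+e^2=O(1)$. Also
$$\|e\|_{\rm tr}\le\min\{B+\alpha,\ 3\sqrt{d+1}\}\le3\Lambda.$$

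Write $\Delta_e=\bar e_{ij}-\bar e_{ik}$. Given $i$, the items $j$ and $k$ are independent, $\bar e_{ik}$ has mean $0$, and $h_k$ has mean $O(\theta)$. Hence
$$\mathbb E\big[(1-\Delta_{f^*})\Delta_e\big]=\mathbb E_+[(1-\alpha h)\bar e]-\alpha\,\mathbb E_-[h\bar e]+O(\theta).$$
By (2), replacing $\bar e$ by $e$ in the first term costs $O(\theta)$. In the second term, the identity $\mathbb E_0=\theta\mathbb E_++(1-\theta)\mathbb E_-$ gives $\mathbb E_-[h\bar e]=\mathbb E_0[h\bar e]+O(\theta)$. Moreover, $\mathbb E_0[h\bar e]=\mathbb E_0[he]$, because the labels have mean $0$. Therefore
$$\mathbb E\big[(1-\Delta_{f^*})\Delta_e\big]=\mathbb E_+[(1-\alpha h)e]-\alpha\,\mathbb E_0[he]+O(\kappa).\tag{8}$$

**Step 3: the minimizer is close to popularity.** Apply Lemma 4(iii) to $g=(1-\alpha h)e$. Since $\|g\|_{\rm tr}\le4\Lambda$, the polynomial $p=p_g-p_g(0)$ lies in $\mathcal P_{6\Lambda}$, and
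$$\big|\mathbb E_+[g\mid\rho]-p_g(\rho)\big|\le4\kappa.$$
We have $\mathbb E_+g^2=O(1)$ and $p_g(0)=O(1)$, so $\mathbb E_Pp^2=O(1)$. Applying (6) to $\kappa p$ and expanding gives
$$\mathbb E_Pp\le\frac\kappa2\big(1+\mathbb E_Pp^2\big)=O(\kappa).$$
Consequently,
$$\mathbb E_+g\le p_g(0)+O(\kappa)=\mathbb E_0\big[(1+\beta h)(1-\alpha h)e\big]+O(\kappa).$$
Insert this into (7) and (8). Since $(1+\beta h)(1-\alpha h)-\alpha h=1-\beta^2h^2/2$ and $\mathbb E_0e=0$, we obtain
$$A^2\le-\beta^2\,\mathbb E_0[h^2e]+O(\kappa)\le\beta^2A+O(\beta^4).$$
Thus $A=O(\beta^2)$. In particular, $\mathbb E_0e^2=O(\beta^4)$, whereas $\mathbb E_0(f^*)^2\ge\beta^2/12$.

**Step 4: proof of (a).** We have $\Delta_f=\alpha(h_j-h_k)+\Delta_e$. If $\Delta_f\ge0$, then either $h_j-h_k\ge-\sqrt\beta$ or $|\Delta_e|\ge\alpha\sqrt\beta$.

By Lemma 4(i) and (ii), the law of $(h_j,h_k)$ is within $O(\beta)$ of the uniform law on $H^2$ in total variation. So the first event has probability at most $\frac12+O(\sqrt\beta)$. By Markov's inequality, the second has probability at most $A^2/(\alpha^2\beta)=O(\beta)$. Hence
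$$\mathrm{AUC}(f)\le\tfrac12+O(\sqrt\beta).$$
Choosing $m$ large in terms of $\varepsilon$ proves (a).

**Step 5: proof of (b).** Assume also that $\eta\le\varepsilon/8$. By (5), the minimum of $\mathcal R_{\rm hinge}$ over $\mathcal F(B,d)$ is at most $\varepsilon/2$. For each fixed $f$, the sampled objective is an average of $Mn^+$ independent variables in $[0,1+2B]$, and its mean is $\mathcal R_{\rm hinge}(f)$.

Taking a net on each of the $M+N$ spheres gives a subset of $\mathcal F(B,d)$ of size at most $e^{L(M+N)}$ that approximates every $\Delta_f$ uniformly to within $\varepsilon/16$. Here $L$ depends only on $\gamma$ and $\varepsilon$. Apply Hoeffding's inequality with deviation $\varepsilon/8$ to each point of the net. After enlarging $L$, the sampled and full objectives differ by at most $\varepsilon/4$ on all of $\mathcal F(B,d)$, except with probability
$$2\exp\big(L(M+N)-Mn^+/L\big).$$
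By Lemma 4(i), this is at most $\varepsilon$ once $\eta$ is small enough. Outside the exceptional event, every minimizer of the sampled objective has hinge risk at most $\varepsilon$, and so has $\mathrm{AUC}\ge1-\varepsilon$.

**Step 6: the converse.** Take $t=1+\omega^{-1}\operatorname{arccosh}(2/\sqrt\varepsilon)$, so that $\delta_t^2=\varepsilon/4$. Since $\omega\ge\sqrt\gamma$, we have $t=O_\varepsilon(\gamma^{-1/2})$. For $C$ large enough, the hypothesis gives $B\ge\sqrt{2t}\,e^t$ and $d-1\ge8te^{2t}$. Theorem 2(b) then yields $\mathcal W_{\rm sq}(\gamma,B,d)\le\varepsilon/2$. For small $\eta$, every minimizer therefore satisfies $1-\mathrm{AUC}\le\mathcal R_{\rm sq}\le\varepsilon$. ∎
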